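\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rX}{\mathbf{X}}
\newcommand{\rY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\mom}{MoM}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\vol}{vol}

\title{Uniform Mean Estimation via Median-of-Means\\ with a Bounded Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

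\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means (MoM) estimator has one tuning parameter, the number of blocks. We ask how many blocks it needs to converge uniformly over a class of functions whose $p$-th moments are bounded, $p\in(1,2]$, but whose envelope is arbitrary. In the worst case over classes of pseudo-dimension $d$, the smallest odd number that works is exactly $2\lfloor dp/(p-1)\rfloor+1$, which is $4d+1$ under second moments. This follows from matching upper and lower bounds on the failure probability for every number of blocks. The lower bound applies to every rule for combining the block means. For linear regression with a convex loss, the answer depends on the shape of the set of weights. Under second moments it is $4\lfloor d/2\rfloor+1$ for general convex sets, and five for the Euclidean ball in every dimension $d\ge2$.
\end{abstract}

\section{Introduction}
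When data are heavy-tailed, one observation can ruin a sample mean. The \emph{Median-of-Means} (MoM) estimator \cite{NY83,JVV86,AMS99} guards against this by dividing the data into $\kappa$ blocks of $m$ observations and reporting the median of the block averages. In learning problems it is applied to all the functions of a class $\cF$ on the same sample $\rX$, and the quantity of interest is
\begin{equation}
\Delta=\sup_{f\in\cF}|\mom(f,\rX)-\mu_f|,
\end{equation}
where $\mu_f$ is the mean of $f$. H\o gsgaard and Paudice \cite{HP25} bounded $\Delta$ for classes with bounded $p$-th moments, $p\in(1,2]$. To guarantee $\Delta\le\eps$ with probability $1-\delta$, their theorem asks for at least of the order of $\log(N/\delta)$ blocks, where $N$ is the size of a discretization of $\cF$ at scale $\eps$. For a typical class with $d$ parameters, this grows like $d\log(1/\eps)$.

Does the number of blocks have to grow at all? One block is not enough. In that case MoM is the sample mean, whose uniform law of large numbers requires control of the envelope $\sup_f|f|$ \cite{Tal87}, and moment bounds on the individual functions give no such control. We show that a fixed number of blocks removes the need for an envelope, and we determine this number.

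Consider a family of pairs $(\cF,\cD)$, each consisting of a class and a distribution with $\sup_{f\in\cF}\E_{\cD}|f|^p\le1$. Its \emph{block number} is the smallest odd $\kappa$ such that
\begin{equation}
\lim_{m\to\infty}\ \sup_{(\cF,\cD)}\ \p(\Delta>\eps)=0\qquad\text{for every }\eps>0 .
\end{equation}
It is thus the least odd number of blocks with which MoM has a sample complexity bound on the whole family.

\subparagraph{Contributions.} Write $p'=p/(p-1)$.
\begin{itemize}
\item For classes of pseudo-dimension $d$, we determine the worst-case failure probability of MoM up to a constant factor per block (Theorem~\ref{thm:main}). This gives the block number $2\lfloor dp'\rfloor+1$ and, for every $\kappa\ge4d-1$, the worst-case error up to absolute constants. Replacing the median by another function of the block means does not help.

\item For linear regression with a convex loss and weights in a Euclidean ball, the block number does not depend on the dimension. For general convex sets of weights it is governed by $\lfloor d/2\rfloor$. For losses that are merely continuous it is infinite (Theorem~\ref{thm:reg} and Corollary~\ref{cor:reg}).

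\item We also find the threshold for consistency under a fixed distribution with a finite envelope (Theorem~\ref{thm:fixed}). For regression on the ball with $p=2$, one block can be inconsistent, three blocks are always consistent but have no distribution-free rate, and five blocks have worst-case error of order $m^{-1/4}$.
\end{itemize}

\begin{center}
\begin{tabular}{lcc}
\toprule
Family & Block number & $p=2$\\
\midrule
Pseudo-dimension at most $d$ & $2\lfloor dp'\rfloor+1$ & $4d+1$\\
Convex loss, Euclidean ball in $\R^d$, $d\ge2$ & $2\lfloor p'\rfloor+1$ & $5$\\
Convex loss, any convex set in $\R^d$, $d\ge2$ & see Corollary~\ref{cor:reg} & $4\lfloor d/2\rfloor+1$\\
Continuous loss, one weight in $[-1,1]$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}
Apart from \cite{HP25}, most uniform bounds for MoM and its variants involve a Rademacher average \cite{LM19,LLM20,Min18}, which can be infinite under our assumptions. The closest is \cite[Theorem 2]{LM19}. Its entropy condition already allows a larger net when each block fails with smaller probability. Like \cite{HP25}, however, it gives up a constant fraction of the blocks to pass from the net to the class. Depersin \cite{Dep20} avoids Rademacher averages by taking $\kappa$ to be a large multiple of the VC dimension of a class of events defined on whole blocks. For nonlinear classes that dimension can grow with $m$. Uniform bounds are also known for trimmed means \cite{OR23}, and for a chaining estimator that uses approximate $L_2$ distances between the functions \cite{BM25}. To our knowledge, none of these works identifies the number of blocks at which uniform convergence begins.

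For a finite class, a union bound gives useful estimates with few blocks. Aden-Ali et al.\ \cite{ACHLZ26} choose the number of blocks according to the norm and obtain minimax rates for vector means, and a similar estimate appears in \cite[Lemma E.1]{SI26}. These bounds depend on the number of functions. For a single function, the fact that removing finitely many extreme terms weakens the moment condition in the strong law is due to Mori \cite{Mori76}.

Our proofs borrow several known devices. These are ghost samples much larger than the original sample \cite{Dev82,KPW92}, symmetrization with a quadratic offset \cite{LRS15}, the argument that charges intersecting balls to the smallest one \cite{MTTV97}, the Clarkson--Shor bound \cite{CS89}, and the neighborliness of cyclic polytopes \cite{Gale63}.

\section{Bounds for a Given Number of Blocks}
This section states and proves the main result. The proofs of two lemmas are deferred to Appendix~\ref{app:lemmas}.

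\subsection{Notation}
Throughout, $p\in(1,2]$ and $\kappa=2r-1$ with $r\ge1$. The sample consists of $\kappa$ blocks of $m$ points, all i.i.d.\ from a distribution $\cD$ on $\cX$. A \emph{problem} is a pair $(\cF,\cD)$ with $\cF\subseteq\R^{\cX}$. It has \emph{moment bound} $v_p$ if $\sup_{f\in\cF}\E|f|^p\le v_p$. For an accuracy $\eps>0$ we write
\[
u=\frac{v_p}{\eps^p\,m^{p-1}} .
\]
Up to a constant, $u$ is the usual bound on the probability that one block mean of one function has error larger than $\eps$.

The \emph{pattern} of $f$ on a list $(x_i,t_i)_{i\le N}$ in $\cX\times\R$ is the set $\{i:f(x_i)>t_i\}$. The pseudo-dimension $\Pdim(\cF)$ is the largest $N$ such that $\cF$ has $2^N$ patterns on some list of length $N$. It does not increase if the functions are negated or clipped to a fixed interval. For real $N\ge1$, let $\Pi_{\cF}(N,s)$ be the largest number of patterns of cardinality $s$ that $\cF$ has on a list of length at most $N$.

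To avoid measurability issues, classes are countable or continuously parametrized by a subset of a Euclidean space. In the second case the moment bound makes $\mu_f$ continuous in the parameter, so a countable dense subclass can be used. The symbol $C$ denotes an absolute constant, and $C_d$ a constant depending only on $d$.

\subsection{Proof Overview}
The cheapest way to spoil a block is a single observation on which $f$ is as large as $\eps m$. Call such an observation a spike. For a fixed $f$, a point is a spike with probability at most $q=v_p/(\eps m)^p=u/m$. A class of dimension $d$ may be able to place spikes on any $d$ points, but we show that every further point costs a factor of order $q$. The median fails only if $r$ blocks are spoiled, and there are roughly $m^r$ choices for the spikes. This suggests a failure probability of $m^rq^{r-d}=m^du^{r-d}$.

The difficulty is to keep the exponent exact while accounting for all the other ways of spoiling a block. We cannot give up a constant fraction of the blocks, since each lost block costs a factor $1/u$. We therefore clip the functions well below $\eps m$. The clipped parts spoil at most about $r/\ln(1/u)$ blocks, and losing these costs only a factor $e^r$. Every other spoiled block contains, for some $k$, at least $k$ values of order $\eps m/k^2$ or more. We control all such values together by giving each of them its own ghost sample, with a size that depends on its threshold.

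\subsection{Main Result}
\begin{theorem}[Main theorem]\label{thm:main}
Let $d,m,r\ge1$ be integers, and let $\delta^*(\eps)$ be the supremum of $\p(\Delta>\eps)$ over all problems with $\Pdim(\cF)\le d$ and moment bound $v_p$. If $u\le1$, then
\[
\tfrac12\min\bigl\{1,\ 80^{-r}m^du^{r-d}\bigr\}\ \le\ \delta^*(\eps)\ \le\ C^r\,m^du^{r-d}.
\]
If also $\eps\le v_p^{1/p}/6$, the lower bound remains true when the median is replaced by any map $\psi:\R^\kappa\to\R$.
\end{theorem}

\begin{corollary}\label{cor:main}
The block number of the problems with $\Pdim(\cF)\le d$ is $2\lfloor dp'\rfloor+1$. Moreover, for $r\ge2d$ and $0<\delta\le1/4$,
\[
\inf\{\eps:\delta^*(\eps)\le\delta\}\ =\ \Theta\left(\frac{v_p^{1/p}}{m^{1/p'}}\Bigl(\frac{m^d}{\delta}\Bigr)^{\frac{1}{p(r-d)}}\right),
\]
with absolute implied constants.
\end{corollary}

\begin{remark}
We point out three consequences.
\begin{itemize}
\item For $p=2$, fixed $\delta$ and $r\ge2d$, the error is of order $m^{-(r-2d)/(2r-2d)}$. With the minimal number $4d+1$ of blocks it is $m^{-1/(2d+2)}$.
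\item For $r\ge2d$, the error is within a constant of the single-function value $v_p^{1/p}m^{-1/p'}$ exactly when $r=\Omega(d\log m+\log(1/\delta))$. A growing number of blocks, as in \cite{HP25}, is therefore necessary for the best rate, although it is not necessary for convergence.
\item We use raw moments, whereas the bounds of \cite{HP25} use central moments. MoM commutes with adding constants, so our upper bounds hold with central moments if the pseudo-dimension is that of $\{f-\mu_f:f\in\cF\}$.
\end{itemize}
\end{remark}

In the applications, the correct exponent is smaller than the pseudo-dimension. We therefore prove the upper bound under the following condition, which is a Markov inequality for several points at once.

\begin{definition}[Spike bound]
A problem with moment bound $v_p$ satisfies an \emph{$(\alpha,A)$-spike bound} if the following holds for both $\cF$ and $-\cF$. For all $s\ge1$ and $t_1,\dots,t_s\ge v_p^{1/p}$, with $q_j=v_p/t_j^p$ and $q=\min_jq_j$,
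\begin{equation}\label{eq:spike}
\p_{\rX_1,\dots,\rX_s\sim\cD}\bigl(\exists f\in\cF:\ f(\rX_j)>t_j\text{ for all }j\le s\bigr)\ \le\ A^s\,q^{-\alpha}\prod_{j=1}^sq_j .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:general}
Suppose that a problem with moment bound $v_p$ has $\Pdim(\cF)\le V$ and satisfies an $(\alpha,A)$-spike bound, where $1\le\alpha\le V$ and $A\ge1$. There is an absolute constant $C_0$ such that, if $u\le1$,
\[
\p(\Delta>\eps)\ \le\ \bigl(C_0A(V/\alpha)^4\bigr)^r\,m^\alpha u^{r-\alpha}.
\]
\end{theorem}

\subsection{Analysis}
The first lemma reduces spike bounds to counting patterns.

\begin{lemma}[Ghost samples]\label{lem:ghost}
For every problem with moment bound $v_p$, the left-hand side of \eqref{eq:spike} is at most $4^s\,\Pi_{\cF}(s/q,s)\prod_jq_j$.
\end{lemma}

The second is a uniform Bernstein inequality of a standard kind, which handles the clipped functions.

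\begin{lemma}[Clipped functions]\label{lem:clip}
Let $\cG\subseteq[-\tau,\tau]^{\cX}$ have $\Pdim(\cG)\le V$, where $V\ge1$. If $y\ge4\tau$ and $n\sup_{g\in\cG}\E g^2\le y\tau/16$, then
\[
\p\Bigl(\exists g\in\cG:\sum_{i=1}^n(g(\rX_i)-\mu_g)>y\Bigr)\le2\Bigl(\frac{1500\,n\tau}{y}\Bigr)^{V}e^{-y/(32\tau)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Rescale so that $v_p=1$, and put $\eta=Au$. The claimed bound equals $(C_0(V/\alpha)^4\eta)^r(m/u)^\alpha$, and we may assume that it is less than $1$. Since $m/u\ge m\ge1$, this gives
\begin{equation}\label{eq:regime}
\eta\le C_0^{-1}(\alpha/V)^4\qquad\text{and}\qquad m^\alpha\le\eta^{-r}.
\end{equation}
By taking $C_0$ large, we can make $\eta$ smaller than any given absolute constant. Set
\[
M=\eps m,\qquad\tau=M\sqrt\eta,\qquad L=\ln(1/\eta),\qquad b=\lfloor r/L\rfloor+1\le r .
\]
Then $M^p=m/u$ and
\begin{equation}\label{eq:tau}
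Am\tau^{-p}=\eta^{1-p/2}\le1 .
\end{equation}
Let $Tf$ be $f$ clipped to $[-\tau,\tau]$. The moment bound and \eqref{eq:tau} give
\[
m\,\E(Tf)^2\le m\tau^{2-p}\le\tau^2,\qquad m|\mu_f-\mu_{Tf}|\le m\tau^{1-p}\le\tau\le M/4 .
\]
Suppose that $\mom(f,\rX)>\mu_f+\eps$. Then $\sum(f-\mu_f)>M$ on at least $r$ blocks, where the sum runs over the points of the block. Since $f\le Tf+(f-\tau)_+$, each of these blocks satisfies at least one of
\[
\text{(I)}\quad\sum(Tf-\mu_{Tf})>M/4,\qquad\qquad\text{(II)}\quad\sum(f-\tau)_+>M/2 .
\]
Hence $f$ has at least $b$ blocks of type (I), or at least $r'=r-b+1$ blocks of type (II). Let $E_{\rm I}$ and $E_{\rm II}$ be the events that the respective alternative holds for some $f\in\cF$.

\emph{Blocks of type (I).} For each set of $b$ blocks, apply Lemma~\ref{lem:clip} to their union, with $\cG=\{Tf:f\in\cF\}$, $n=bm$ and $y=bM/4$. If $\sqrt\eta\le1/6000$, its hypotheses hold and $1500n\tau/y\le m$. By \eqref{eq:regime} we have $V/\alpha\le\eta^{-1/4}$, and so $m^V\le\exp(rL\eta^{-1/4})$. There are at most $2^\kappa$ sets of blocks and $b>r/L$. Therefore, for small enough $\eta$,
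\begin{equation}\label{eq:I}
\p(E_{\rm I})\le4^r\exp\Bigl(rL\eta^{-1/4}-\frac{r\,\eta^{-1/2}}{128L}\Bigr)\le\eta^r .
\end{equation}

\emph{Blocks of type (II).} For $k\ge1$, let $t_k=\max\{\tau,M/(4k^2)\}$ and $q_k=t_k^{-p}$. A block of type (II) contains, for some $k$, at least $k$ points with $f>t_k$. Indeed, otherwise the $k$-th largest value of $(f-\tau)_+$ in the block is at most $M/(4k^2)$ for every $k$, and the values sum to less than $M/2$. From $t_k\le M$, \eqref{eq:tau} and $p\le2$ we get
\[
q_k\ge u/m,\qquad Amq_k\le\min\{1,\,16k^4\eta\}.
\]
In particular $q_k\le1$, and
\[
\sum_{k\ge1}\binom mk(Aq_k)^k\le\sum_{k\ge1}\frac{(Amq_k)^k}{k!}\le16\eta\sum_{k\ge1}\frac{k^4}{k!}=240e\,\eta\le700\eta .
\]
Take a union bound over the choice of $r'$ blocks and, within each of them, of a number $k$ and of $k$ positions. For each choice, apply \eqref{eq:spike} once to all the chosen positions, giving each position the threshold $t_k$ of its block. This yields
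\begin{equation}\label{eq:II}
\p(E_{\rm II})\le2^\kappa\Bigl(\frac mu\Bigr)^\alpha(700\eta)^{r'}\le(2800e\,\eta)^r\Bigl(\frac mu\Bigr)^\alpha,
\end{equation}
where we used $\eta^{r'}\le\eta^{r-r/L}=(e\eta)^r$.

The same bounds hold for $-\cF$. Adding the four of them gives $\p(\Delta>\eps)\le(C_0\eta)^r(m/u)^\alpha$, which implies the claim.
\end{proof}

The lower bounds use the second moment method in the following form. Suppose that $\mathbf Z$ is a sum of indicators with pairwise nonpositive covariances, and let $\lambda=\E\mathbf Z$. Then $\E\mathbf Z^2\le\lambda^2+\lambda$, so
\begin{equation}\label{eq:second}
\p(\mathbf Z>0)\ge\frac{\lambda}{1+\lambda}\ge\tfrac12\min\{1,\lambda\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} By Sauer's lemma \cite{Sauer72}, $\cF$ has at most $\sum_{i\le d}\binom Ni$ patterns on a list of length $N$. Hence
\begin{equation}\label{eq:sauer}
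\Pi_{\cF}(s/q,s)\le\sum_{i\le d}\frac{(s/q)^i}{i!}\le e^sq^{-d},
\end{equation}
and the same holds for $-\cF$. Lemma~\ref{lem:ghost} gives a $(d,4e)$-spike bound, and Theorem~\ref{thm:general} applies with $V=\alpha=d$.

\emph{Lower bound.} Let $v_p=1$. Choose a power of two $K$ with $36m/u\le K<72m/u$, and let $\mathbb F$ be the field with $K$ elements. Let $\cD$ be uniform on $\mathbb F^d\times\mathbb F$. For $w\in\mathbb F^d$ define
\[
H_w=\{(x,y):y=\langle w,x\rangle\},\qquad f_w=3\eps m\,\ind_{H_w},\qquad g_w=3\eps-f_w .
\]
Any $d+1$ points of the $d$-dimensional subspace $H_w$ are linearly dependent, so one of them belongs to every $H_{w'}$ that contains the other $d$. Thus both classes $\{f_w\}$ and $\{g_w\}$ have pseudo-dimension at most $d$. Since $\cD(H_w)=1/K$ and $(\eps m)^p=m/u$, we have $\|f_w\|_p\le1/2$ and $\mu_{f_w}\le\eps/12$. If $\eps\le1/6$, then also $\|g_w\|_p\le1$.

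Let $z\in\R^\kappa$ have its first $r$ entries equal to $3\eps$ and the others equal to $0$. The block means of $f_w$ equal $z$ when $H_w$ contains exactly one point from each of the first $r$ blocks and no other sample point. Those of $g_w$ equal $z$ when the same happens for the last $r-1$ blocks. Each of these events has probability at least
\[
(m/K)^r(1-1/K)^{m\kappa}\ge(u/72)^r(35/36)^{2r}\ge(u/80)^r .
\]
For $w\ne w'$, the linear forms $y-\langle w,x\rangle$ and $y-\langle w',x\rangle$ are linearly independent, hence independent as random variables. Within each class, the $K^d\ge(m/u)^d$ events are therefore pairwise independent. By \eqref{eq:second}, each class contains a function with block means $z$ with probability at least $\frac12\min\{1,80^{-r}m^du^{r-d}\}$.

The median of $z$ is $3\eps$, which exceeds $\mu_{f_w}$ by more than $\eps$. This proves the bound for MoM. For a general $\psi$, note that $\mu_{f_w}$ and $\mu_{g_w}$ do not depend on $w$ and differ by more than $2\eps$. So $\psi(z)$ is at distance more than $\eps$ from one of them, and we use the corresponding class.
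\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $v_p=1$. For every $\alpha$,
\begin{equation}\label{eq:exponent}
m^\alpha u^{r-\alpha}=\eps^{-p(r-\alpha)}\,m^{(p-1)(\alpha p'-r)} .
\end{equation}
This tends to $0$ as $m\to\infty$ if and only if $r>\alpha p'$. Taking $\alpha=d$ gives the block number.

For the second claim, note that $\eps=m^{-1/p'}u^{-1/p}$, and put $u_0=(\delta/m^d)^{1/(r-d)}$. Since $r\le2(r-d)$, Theorem~\ref{thm:main} gives $\delta^*\le\delta$ at $u=u_0/C^2$. It gives $\delta^*\ge2\delta$ at $u=4\cdot80^2u_0$, provided that this value is at most $1$.

If that value exceeds $1$, it suffices to prove a lower bound of order $m^{-1/p'}$. Take the single function $(4m)^{1/p}\ind_S$ with $\cD(S)=1/(4m)$. Each block misses $S$ with probability at least $3/4$, so MoM returns $0$ with probability at least $1/2$. The mean is $(4m)^{-1/p'}\ge m^{-1/p'}/2$.
\end{proof}

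\section{Applications}
The two examples in \cite{HP25} are $k$-means clustering and linear regression. The normalized $k$-means class has an integrable envelope and finite pseudo-dimension \cite{BLHK17}, so one block is already consistent there. We treat regression first, and then turn to fixed distributions.

\subsection{Linear Regression with Convex Losses}
\paragraph{Preliminaries.} Given a continuous loss $\ell:\R\to[0,\infty)$ and a set of weights $\cW\subseteq\R^d$, let
\[
\cF_{\cW}=\{f_w:w\in\cW\},\qquad f_w(x,y)=\ell(\langle w,x\rangle-y).
\]
The loss is \emph{quasi-convex} if its sublevel sets are intervals. This includes all convex losses and all nondecreasing functions of the absolute residual. The distribution $\cD$ on $\R^d\times\R$ is arbitrary, subject only to the moment bound on $\cF_{\cW}$. The proofs for this subsection are in Appendix~\ref{app:reg}.

\begin{theorem}\label{thm:reg}
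Let $d\ge2$, let $\ell$ be quasi-convex, and let $(\cF_{\cW},\cD)$ have moment bound $v_p$. Suppose that $u\le1$.
\begin{itemize}
\item[(a)] For every $\cW$,
\[
\p(\Delta>\eps)\le\min\bigl\{C^rm^du^{r-d},\ C_d^r\,m^{\lfloor d/2\rfloor}u^{r-\lfloor d/2\rfloor}\bigr\}.
\]
\item[(b)] If $\cW=\{w:\|w\|_2\le W\}$ with $W>0$, then
\[
\p(\Delta>\eps)\le(C4^d)^r\,m\,u^{r-1}.
\]
Conversely, for this $\cW$ and $\ell(t)=\max\{t,0\}$, some distribution with moment bound $v_p$ has $\p(\Delta>\eps)\ge\frac12\min\{1,20^{-r}mu^{r-1}\}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:reg}
Let $d\ge2$ and $\alpha=\lfloor d/2\rfloor$. Over all convex losses, or all quasi-convex losses, the following hold.
\begin{itemize}
\item[(a)] For the Euclidean ball, the block number is $2\lfloor p'\rfloor+1$.
\item[(b)] For the family of all convex sets $\cW\subseteq\R^d$, it lies between $2\alpha\lfloor p'\rfloor+1$ and $2\lfloor\alpha p'\rfloor+1$. These bounds coincide when $p'$ is an integer.
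\end{itemize}
Over all continuous losses, the block number is infinite, even for $\cW=[-1,1]$.
\end{corollary}

\begin{remark}\label{rem:reg}
We comment on the dependence on the dimension.
\begin{itemize}
\item The exponents in Theorem~\ref{thm:reg}(b) do not depend on $d$, but the constant does, and this is unavoidable. For $p=2$ and $d\ge8r^2$, there is an example in which accuracy $\sqrt{v_2}$ with probability greater than $1/2$ requires $m\ge e^{d/(96r)}/5$.
\item When $\kappa$ may be chosen freely, take $m=\lceil(eCv_p/\eps^p)^{1/(p-1)}\rceil$ in the first bound of (a). The resulting sample complexity is $O(m(d\log(2m)+\log(1/\delta)))$. The regression bound of \cite{HP25} covers all continuous losses, but it also depends on $W$, on the modulus of continuity of $\ell$, and on $\E\|\rX\|_1+\E|\rY|$. For quasi-convex losses, the moment bound alone is enough.
\end{itemize}
\end{remark}

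\subsection{Consistency for a Fixed Distribution}
In the definition of the block number, the hard problem may change with $m$. The next result, proved in Appendix~\ref{app:fixed}, shows that this matters only at the critical value of $r$.

\begin{theorem}\label{thm:fixed}
Consider either the problems with $\Pdim(\cF)\le d$, with $\alpha=d$, or regression with quasi-convex losses on a Euclidean ball in dimension $d\ge2$, with $\alpha=1$. Restrict to problems that have a finite moment bound and satisfy $\sup_f|f|<\infty$ almost surely. Then $\Delta\to0$ in probability as $m\to\infty$, for every such problem, if and only if $r\ge\alpha p'$.
\end{theorem}

For regression on a ball the envelope is automatically finite, although it need not be integrable. For $p=2$, the thresholds in the two cases are $4d-1$ blocks and three blocks.

\section{Conclusions}
We determined how the uniform error of MoM depends on the number of blocks when only individual moments are bounded. The key quantity is the number $\alpha$ of sample points on which the class can place large values at no cost. Worst-case convergence holds once a majority of the blocks outnumbers $\alpha p'$. Two questions remain open here. The first is to close the gap in Corollary~\ref{cor:reg}(b) when $p'$ is not an integer. The second is whether the critical case $r=dp'$ of Theorem~\ref{thm:fixed} needs a finite envelope.

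\appendix

\section{Proofs of Lemmas~\ref{lem:ghost} and~\ref{lem:clip}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ghost}]
Let $N_j=\lceil1/(2q_j)\rceil$. Since $q_j\le1$, we have $N_j\le1/q_j$, and so $\sum_jN_j\le s/q$. Form a pool from $\rX_j$ and $N_j-1$ independent ghost points with law $\cD$. Call a choice of one position in each pool \emph{isolated} if there is an $f\in\cF$ that, for every $j$, exceeds $t_j$ at the chosen position of pool $j$ and nowhere else in that pool.

Condition on values of $\rX_1,\dots,\rX_s$ for which the event in \eqref{eq:spike} holds, and fix a witness $f$. By Markov's inequality, $f$ exceeds $t_j$ on some ghost point of pool $j$ with probability at most $(N_j-1)q_j\le1/2$. The pools are independent, so the original positions are isolated with conditional probability at least $2^{-s}$.

Unconditionally, all $\prod_jN_j$ choices have the same probability of being isolated, by exchangeability. Distinct isolated choices are distinct patterns of cardinality $s$ on the list that pairs each point of pool $j$ with $t_j$. So at most $\Pi_{\cF}(s/q,s)$ choices are isolated. The probability in \eqref{eq:spike} is therefore at most $2^s\Pi_{\cF}(s/q,s)/\prod_jN_j$, and $1/N_j\le2q_j$ finishes the proof.
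\end{proof}

For the second lemma we use Haussler's bound \cite[Corollary 3]{Hau95}. A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ has, in $L_1$ of any probability measure and for any $\gamma\in(0,1]$, a $\gamma$-net of size at most $e(V+1)(2e/\gamma)^V$. For $V\ge1$ this is at most $(4e^2/\gamma)^V$.

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
We may assume that $y<2n\tau$, since otherwise the event is empty. Let $\rX'_1,\dots,\rX'_n$ be a ghost sample, and define
\[
\phi(a,a')=a-a'-(a')^2/\tau,\qquad S(g)=\sum_{i=1}^n\phi\bigl(g(\rX_i),g(\rX_i')\bigr).
\]
Fix $g$. By Chebyshev's inequality, $\sum_i(g(\rX_i')-\mu_g)>y/4$ has probability at most $\tau/y\le1/4$. By Markov's inequality, $\sum_ig(\rX'_i)^2/\tau>y/4$ has probability at most $1/4$. Applying this to a witness $g$, conditionally on the original sample, shows that the probability in the lemma is at most $2\,\p(\exists g:S(g)>y/2)$.

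The joint law of the two samples is unchanged if each pair $(\rX_i,\rX'_i)$ is swapped independently with probability $1/2$. Condition on the pairs, so that only the swaps are random. Haussler's bound with $\gamma=y/(48n\tau)$ gives a net of at most $(1500n\tau/y)^V$ functions in $\cG$ that approximates every $g$ to within total $\ell_1$ distance $y/12$ on the $2n$ points. On $[-\tau,\tau]^2$, the map $\phi$ is $3$-Lipschitz in each argument. So $S(g)>y/2$ implies $S(\tilde g)>y/4$ for some $\tilde g$ in the net.

Finally, let $\lambda=1/(8\tau)$. For $a,a'\in[-\tau,\tau]$,
\[
\frac{e^{\lambda\phi(a,a')}+e^{\lambda\phi(a',a)}}2=e^{-4\lambda^2(a^2+(a')^2)}\cosh\Bigl(\lambda(a-a')\bigl(1+\tfrac{a+a'}{2\tau}\bigr)\Bigr)\le1,
\]
because the hyperbolic cosine is at most $e^{2\lambda^2(a-a')^2}\le e^{4\lambda^2(a^2+(a')^2)}$. Hence $\E e^{\lambda S(\tilde g)}\le1$ over the swaps, and $S(\tilde g)>y/4$ has probability at most $e^{-y/(32\tau)}$. A union bound over the net completes the proof.
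\end{proof}

\section{Linear Regression}\label{app:reg}

\subsection{Upper bounds in Theorem~\ref{thm:reg}}
The functions $f_w$ are nonnegative, so \eqref{eq:spike} is trivial for $-\cF_{\cW}$. Since $\ell$ is continuous and quasi-convex, each set
\[
U(x,y,t)=\{w\in\R^d:f_w(x,y)>t\}
\]
is a disjoint union of at most two open halfspaces, where we count $\R^d$ as a halfspace.

\paragraph{Part (a).} A list of length at most $N$ gives at most $2N$ halfspaces, and the pattern of $f_w$ is determined by which of them contain $w$. Choose a witness $w$ for each pattern. Shrink the halfspaces slightly, so that no witness changes membership and none lies on a boundary.

Distinct witnesses now lie in distinct cells of an arrangement of at most $2N$ hyperplanes. For integer $N$ there are thus at most $\sum_{i\le d}\binom{2N}i$ patterns. For $N=5d$ this is at most $(10e)^d<2^{5d}$, so $\Pdim(\cF_{\cW})\le5d$. As in \eqref{eq:sauer}, we also get $\Pi_{\cF_{\cW}}(s/q,s)\le e^{2s}q^{-d}$. Lemma~\ref{lem:ghost} and Theorem~\ref{thm:general} give the first bound.

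For the second bound, let $\alpha=\lfloor d/2\rfloor$. We use the Clarkson--Shor bound \cite{CS89}. For $n,s\ge1$, a set of at most $n$ points in general position in $\R^d$ has at most $C_dn^{\alpha}s^{d-\alpha}$ subsets of size at most $s$ that can be cut off by an open halfspace.

Keep only the witnesses of patterns of cardinality $s$. Each lies in exactly $s$ halfspaces. Fix one of them, $w_0$, and discard the $s$ halfspaces containing it, which costs a factor of at most $2^s$ in the count. The remaining halfspaces have the form $\{w:\langle a_i,w-w_0\rangle>1\}$. We may perturb the points $a_i$ into general position without changing the membership of any witness. Each witness $w$ then cuts off at most $s$ of the $a_i$, namely those with $\langle a_i,w-w_0\rangle>1$. Hence
\[
\Pi_{\cF_{\cW}}(s/q,s)\le2^sC_d(2s/q)^\alpha s^{d-\alpha}\le(C_d')^s\,q^{-\alpha},
\]
where $C_d'$ depends only on $d$. Lemma~\ref{lem:ghost} and Theorem~\ref{thm:general} apply again. \qed

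\paragraph{Part (b).} Since $3^d(5d)^4\le C4^d$, the upper bound follows from Theorem~\ref{thm:general} and the next lemma.

\begin{lemma}[Smallest cap]\label{lem:cap}
In the setting of Theorem~\ref{thm:reg}(b), the problem satisfies a $(1,3^d)$-spike bound.
\end{lemma}

\begin{proof}
Rescale $x$ so that $W=1$. On the unit sphere, let $\Gamma(a,\rho)$ be the set of points at angle less than $\rho$ from $a$. We regard the whole sphere as a cap of radius $2\pi$. The area of $\Gamma(a,\rho)$ is proportional to $\vol(\rho)=\int_0^{\min\{\rho,\pi\}}\sin^{d-2}t\,dt$. Since $\sin3t\le3\sin t$ on $[0,\pi/3]$,
\begin{equation}\label{eq:doubling}
\vol(3\rho)\le3^{d-1}\vol(\rho).
\end{equation}

Let $U_j=U(\rX_j,\rY_j,t_j)$, and suppose that some $w$ in the ball lies in all of $U_1,\dots,U_s$. Let $H_j$ be the halfspace of $U_j$ containing $w$. As $d\ge2$, any two halfspaces that contain $w$ share a ray starting at $w$, and this ray meets the sphere. So the $H_j$ cut out nonempty caps $\Gamma(a_j,\rho_j)$ that intersect pairwise.

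Let $\Gamma(a_i,\rho_i)$ be a cap of smallest radius, and let $\nu$ be the uniform probability measure on $\Gamma(a_i,3\rho_i)$. For $j\neq i$, the angle between $a_i$ and $a_j$ is less than $\rho_i+\rho_j$. Move from $a_j$ towards $a_i$ along a shortest arc by the angle $\rho_j-\rho_i$, stopping if $a_i$ is reached. The resulting point $a$ is within angle $2\rho_i$ of $a_i$, and
\[
\Gamma(a,\rho_i)\subseteq\Gamma(a_j,\rho_j)\cap\Gamma(a_i,3\rho_i).
\]
By \eqref{eq:doubling}, $\nu(U_j)\ge3^{1-d}$ for every $j\ne i$.

Now fix $i$ and condition on $(\rX_i,\rY_i)$. This leaves at most two candidates for $\nu$. Every point $w'$ of the sphere belongs to $\cW$, so $\p(w'\in U_j)\le q_j$. For each candidate and each $j\ne i$, Fubini's theorem gives $\E\,\nu(U_j)\le q_j$, and Markov's inequality gives $\p(\nu(U_j)\ge3^{1-d})\le3^{d-1}q_j$. These events are conditionally independent. The probability in \eqref{eq:spike} is therefore at most
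\[
\sum_{i=1}^s2\prod_{j\ne i}3^{d-1}q_j\le2s\,3^{(d-1)s}q^{-1}\prod_jq_j\le3^{ds}q^{-1}\prod_jq_j .\qedhere
\]
\end{proof}

\subsection{Lower bounds and proof of Corollary~\ref{cor:reg}}
Unless stated otherwise, $v_p=1$ and $\ell(t)=\max\{t,0\}$. The constructions use a distribution that is uniform on $K\ge m$ atoms. A block contains a given atom with probability at least $m/(2K)$. These events are negatively correlated for distinct atoms, because $1-2/K\le(1-1/K)^2$. By independence of the blocks and \eqref{eq:second},
\begin{equation}\label{eq:atom}
\p(k\text{ given blocks share an atom})\ge\tfrac12\min\bigl\{1,K(m/(2K))^k\bigr\}.
\end{equation}

\paragraph{The Euclidean ball.} Let $W=1$, $K=\lceil9m/u\rceil\le10m/u$ and $h=3\eps m$. Let $\rX$ be uniform on the vertices of a regular $K$-gon of radius $R$ centered at the origin. Let $\rY=R\cos(\pi/K)$, with $R$ chosen so that $R(1-\cos(\pi/K))=h$.

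For $\|w\|_2\le1$, a vertex can have positive loss only if it makes an angle less than $\pi/K$ with the projection of $w$ onto the plane of the polygon. So $f_w$ is positive on at most one atom, and $f_w\le h$. It follows that $\E f_w^p\le h^p/K\le1$ and $\mu_{f_w}\le\eps/3$. If the first $r$ blocks share a vertex $x$, then $w=x/R$ has $\mom(f_w)\ge h/m=3\eps$. By \eqref{eq:atom}, this happens with probability at least $\frac12\min\{1,20^{-r}mu^{r-1}\}$.

This completes the proof of Theorem~\ref{thm:reg}. Together with \eqref{eq:exponent}, the theorem gives Corollary~\ref{cor:reg}(a) and the upper bound in Corollary~\ref{cor:reg}(b).

\paragraph{General convex sets.} Let $r\le\alpha\lfloor p'\rfloor$. Take $m$ large, $K=\lceil m^p\rceil>\alpha$ and $h=(K/\alpha)^{1/p}$. Let $x_1,\dots,x_K$ be the points $(k,k^2,\dots,k^{2\alpha})$, translated to have average zero and embedded in $\R^d$.

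For $S\subseteq\{1,\dots,K\}$ with $|S|=\alpha$, let $P_S(k)=\prod_{i\in S}(k-i)^2$, and let $\bar P_S>0$ be its average over $k\le K$. The quantity $1-P_S(k)/\bar P_S$ is affine in $x_k$ and has average zero, so it equals $\langle w_S,x_k\rangle$ for some $w_S$. It is $1$ for $k\in S$ and at most $1-\beta$ otherwise, where $\beta>0$ can be chosen independently of $S$.

Let $\rX$ be uniform on the points $hx_k/\beta$, let $\rY=h(1-\beta)/\beta$, and let $\cW$ be the convex hull of the $w_S$. Then $f_{w_S}=h\ind_S$ on the atoms. Convexity of $w\mapsto\E f_w^p$ gives the moment bound $1$ on all of $\cW$.

Split $r$ of the blocks into at most $\alpha$ groups, each of size at most $p'$. For $k\le p'$ we have $K(m/(2K))^k\ge4^{-k}m^{p-(p-1)k}\ge4^{-p'}$. By \eqref{eq:atom}, every group shares an atom with probability at least $(4^{-p'}/2)^\alpha$. On that event, choose $S$ containing these atoms. Then $\mom(f_{w_S})\ge h/m\ge1/\alpha$, while the mean of $f_{w_S}$ is $(\alpha/K)^{1/p'}$, which tends to $0$. Hence $2r-1$ blocks do not suffice.

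\paragraph{Continuous losses.} Fix $m$, $r$ and $K\ge r$. Let $\cW=[-1,1]$ and $\rX=1$, and let $\rY$ be uniform on $\{3,6,\dots,3K\}$. The intervals $[-1,1]-3k$ are disjoint. Therefore every continuous path $[-1,1]\to[0,\infty)^K$ equals $w\mapsto(\ell(w-3k))_{k\le K}$ for some continuous loss $\ell$.

Take a polygonal path whose vertices are all the vectors $h\ind_S$ with $|S|=r$, where $h=(K/r)^{1/p}$. By convexity, the moment bound is $1$. For every sample, some $S$ meets $r$ blocks, so $\Delta\ge h/m-1$. This is unbounded as $K\to\infty$, which completes the proof of Corollary~\ref{cor:reg}. \qed

\paragraph{The example in Remark~\ref{rem:reg}.} Take the unit ball and $\ell(t)=\max\{t,0\}$. Let $\rX$ be uniform on $\{-1,1\}^d$, and let $\rY=a=\sqrt{d/(24r)}$. Hoeffding's inequality gives
\[
\E f_w^2\le\int_0^\infty2te^{-(a+t)^2/2}\,dt\le2e^{-a^2/2}=:v_2 .
\]
Let $x_1,\dots,x_r$ be the first inputs of the first $r$ blocks, and let $z=\sum_ix_i$. By Chebyshev's inequality, all the products $\langle x_i,z\rangle$ lie in $[d/2,3d/2]$ with probability at least $1-4r^2/d\ge1/2$. In that case $\|z\|_2^2\le3rd/2$, so $w=z/\|z\|_2$ satisfies $\langle w,x_i\rangle\ge2a$ for every $i$. Thus $\Delta\ge a/m-\sqrt{v_2}$. This exceeds $\sqrt{v_2}$ unless $m\ge a/(2\sqrt{v_2})\ge e^{d/(96r)}/5$.

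\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\paragraph{Sufficiency.} Let $v_p=1$ and $r\ge\alpha p'$, and fix $\eps>0$. By Lemma~\ref{lem:ghost} and \eqref{eq:sauer}, or by Lemma~\ref{lem:cap}, the class satisfies an $(\alpha,A)$-spike bound under every distribution with a finite moment bound. The constant $A$ does not depend on the distribution.

Fix $t>0$, and let $G=\{\sup_f|f|>t\}$ and $\theta=\cD(G)$. If all the thresholds are at least $t$, the event in \eqref{eq:spike} forces all $s$ points into $G$. If $\theta=0$, that event is null. Otherwise, the conditional law $\cD(\cdot\mid G)$ has moment bound $1/\theta$. Applying the spike bound to this law shows that, for thresholds at least $\max\{t,\theta^{-1/p}\}$, the event has probability at most
\[
\theta^sA^s(q/\theta)^{-\alpha}\prod_j(q_j/\theta)=\theta^\alpha A^sq^{-\alpha}\prod_jq_j .
\]
So, for large thresholds, \eqref{eq:spike} holds with an extra factor $\theta^\alpha$.

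Now follow the proof of Theorem~\ref{thm:general} as $m\to\infty$. By \eqref{eq:exponent}, $m^\alpha u^{r-\alpha}\le\eps^{-p(r-\alpha)}$. Hence $\eta\to0$ and $m^\alpha\eta^r\to0$, so \eqref{eq:regime} holds for large $m$. The thresholds in that proof are at least $\tau=\eps m\sqrt\eta$, which tends to infinity. Thus \eqref{eq:I} holds, and \eqref{eq:II} holds with the extra factor $\theta^\alpha$. Consequently,
\[
\limsup_{m\to\infty}\p(\Delta>\eps)\le2\,\theta^\alpha(2800eA)^r\eps^{-p(r-\alpha)} .
\]
The envelope is finite almost surely, so $\theta\to0$ as $t\to\infty$.

\paragraph{Necessity.} Let $r<\alpha p'$. For $k\ge1$, take the lower bound construction of Theorem~\ref{thm:main} (the class $\{f_w\}$) or of Theorem~\ref{thm:reg}(b), with $v_p=1$, accuracy $4^k$ and block size $m_k\ge k$. Call its distribution $\cD_k$. By \eqref{eq:exponent}, we can take $m_k$ so large that $u\le1$ and the lower bound equals $1/2$. With probability at least $1/2$, some function in the class then takes the value $3\cdot4^km_k$ at a point of each of the first $r$ blocks.

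Let $\cD=\sum_k2^{-k}\cD_k$. For regression, the class stays the same. For pseudo-dimension $d$, put the constructions on disjoint domains, extend the functions by zero, and take the union of the classes. Any $d+1$ points on which one function is positive lie in a single $H_w$, so the earlier argument still gives pseudo-dimension at most $d$. In both cases the functions are nonnegative, the moment bound is $1$, and the envelope is finite.

Take $m=2^{k+1}m_k$. By Chebyshev's inequality, each of the first $r$ blocks contains at least $m_k$ draws from component $k$, except with probability at most $2r/m_k$. Given the component labels, the first $m_k$ such draws in each block are i.i.d.\ from $\cD_k$. Therefore, with probability at least $1/2-o(1)$ as $k\to\infty$,
\[
\Delta\ge\frac{3\cdot4^km_k}{m}-1\ge2^k-1 .
\]
So $\Delta$ is not even bounded in probability. \qed

\end{document}
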